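\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{cor}

\begin{document}

\title{A Sphere-Covering Bound Between Consecutive Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a random $n$-variate polynomial of degree $d+1$ lies from the Reed-Muller code of order $d$. Over $\F_2$, Ben-Eliezer, Hod and Lovett bounded its correlation with the code by $2^{-\Omega(n/d)}$, for $d$ up to a small constant times $n$. We prove that for {\em every} $n$ and $d$ its expected relative distance from the binary code is at least the sphere-covering radius $h^{-1}(1-R)$, where $R$ is the rate and $h$ is the binary entropy function. The expected correlation is therefore at most $\sqrt{2R\ln 2}$. This is exponentially small in $n$ for all $d\le(1/2-\Omega(1))n$, and for fixed $d\ge1$ it equals, asymptotically, the correlation of a uniformly random function. For $d\ge2$ we also show that at any given radius, the list of codewords around such a polynomial is likely to obey the volume bound, up to an arbitrarily small relative loss in the exponent of the volume. Over $\F_q$ we prove the sphere-covering inequality with the rate multiplied by $q^{O(\sqrt{n\min(q,d+1)})}$. For $1\le d=o(n)$ this gives the optimal exponent in the correlation over every finite field.
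\end{abstract}

\section{Introduction}\label{sec:intro}

The Reed-Muller code $RM(n,d)$ consists of the polynomials $g:\F_2^n\to\F_2$ of degree at most $d$. We write $N=2^n$ for its length and $R=2^{-n}\sum_{i\le d}\binom ni$ for its rate. These codes form a chain, and this paper concerns the distance between two consecutive members: how well can a typical polynomial of degree $d+1$ be approximated by polynomials of degree $d$? In complexity theory this is the question of an average-case degree hierarchy. In coding theory and cryptography, the largest such distance is the relative covering radius of $RM(n,d)$ in $RM(n,d+1)$; see~\cite{KGP} for recent computations.

\begin{dfn}[Distance and correlation]
For $f,g:\F_2^n\to\F_2$ let $\dist(f,g)=\P_x[f(x)\ne g(x)]$. The distance from $f$ to a set of functions is the distance to its nearest member. The correlation of $f$ with degree $d$ is
$$
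\corr_d(f)=\max_{g\in RM(n,d)}\E_x\big[(-1)^{f(x)+g(x)}\big]=1-2\dist(f,RM(n,d)).
$$
\end{dfn}

Let $h$ be the binary entropy function and $h^{-1}$ its inverse on $[0,1/2]$. Balls of radius less than $h^{-1}(1-R)$ around the codewords have too little volume to cover the space. So some function has distance at least $h^{-1}(1-R)$ from the code, and hence correlation at most $\sqrt{2R\ln2}$. This is the {\em sphere-covering bound}. Schmidt~\cite{Sch} proved that for fixed $d\ge1$ a uniformly random function has correlation $(1+o(1))\sqrt{2R\ln 2}$.

The volume argument gives no control over the degree of the function it finds. For polynomials of degree $d+1$, the closest earlier result is the following.

\begin{thm}[Ben-Eliezer, Hod and Lovett~\cite{BHL}]\label{thm:bhl}
There is a constant $c>0$ such that for $1\le d\le cn$, a uniform $P\in RM(n,d+1)$ satisfies $\corr_d(P)\le2^{-cn/d}$, except with probability at most $|RM(n,d+1)|^{-c}$.
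\end{thm}

This bound weakens as $d$ grows, and it is only a constant when $d$ is linear in $n$. The tail estimate behind it has been extended to odd prime fields~\cite{BOY} and to weak sources of inputs~\cite{AGMR}, with the same factor $1/d$ in the exponent. For explicit polynomials of degree $d+1$, repeated differentiation gives exponents that decay exponentially in $d$~\cite{VW}, and for explicit cubics it gives correlation $O(2^{-n/4})$~\cite{Car}. Much stronger explicit bounds were recently found for a different problem, in which the degree of the hard function is unrestricted~\cite{CHLLTV}.

\subsection{List sizes of Reed-Muller codes}

Finer information is given by the number of codewords near a function.

\begin{dfn}[List at radius $\alpha$]
For $f:\F_2^n\to\F_2$ let $B(f,\alpha)=\{g\in RM(n,d):\dist(f,g)\le\alpha\}$.
\end{dfn}

For a uniformly random $f$ and $\alpha\le1/2$, the expected size of the list is at most
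\begin{equation}\label{eq:volume}
|RM(n,d)|\cdot2^{-(1-h(\alpha))N}.
\end{equation}
The worst centers behave very differently. Kaufman and Lovett~\cite{KL} (see also~\cite{KLP}) showed that for fixed $1\le\ell<d$ and fixed $\alpha\in[2^{\ell-d-1},2^{\ell-d})$, the largest list has size $2^{\Theta(n^\ell)}$. Their lower bound comes from polynomials that vanish on large sets.

Such polynomials also obstruct the natural approach to our question. The proof of Theorem~\ref{thm:bhl} is a union bound, that is, a bound on $\E_P|B(P,\alpha)|$. The probability that $P$ vanishes on a fixed subspace of codimension $t$ is $1/|RM(n-t,d+1)|$. For $\log n\ll d\le n/4$, this is far larger than $1/|RM(n,d)|$ once $t$ is a large multiple of $(n/d)\log(n/d)$. The {\em expected} list at correlation about $2^{-t}$ is then large. So even exact knowledge of the weight distribution would not let the union bound reach correlation $2^{-\Omega(n)}$.

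\subsection{Our Results}

Our first result says that one additional degree suffices to reach the sphere-covering bound. It has no error term and no restriction on the parameters.

\begin{thm}[First main theorem - distance]\label{thm:main1}
Let $0\le d<n$, let $f:\F_2^n\to\F_2$ be any function, and let $P$ be uniform in $RM(n,d+1)$. Then
$$
\E_P\big[\dist(f+P,RM(n,d))\big]\ge h^{-1}(1-R),
\qquad\text{and hence}\qquad
\E_P[\corr_d(f+P)]\le\sqrt{2R\ln2}.
$$
\end{thm}

With $f=0$, the theorem shows that the sphere-covering bound holds for the relative covering radius of $RM(n,d)$ in $RM(n,d+1)$. Here is what it gives in four ranges.
\begin{itemize}
\item For $d=2$, some cubic differs from every quadratic in at least $2^{n-1}-(\frac12\sqrt{\ln2}+o(1))\,n2^{n/2}$ points.
\item For $1\le d=o(n)$, the expected correlation is $2^{-n/2+o(n)}$. The matching lower bound is Parseval's identity, which gives $\corr_1\ge2^{-n/2}$ for every function.
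\item For $d\le(1/2-\gamma)n$ with $\gamma>0$, the expected correlation is at most $1.2\,e^{-\gamma^2n}$.
\item For odd $n$ and $d=(n-1)/2$, the expected distance is at least $h^{-1}(1/2)>0.11$.
\end{itemize}
The theorem also holds for every puncturing of the code (Theorem~\ref{thm:general}).

Our second result shows that the volume bound~\eqref{eq:volume}, which can fail badly in expectation over $P$, essentially holds for typical $P$.

\begin{thm}[Second main theorem - list size]\label{thm:main2}
For every $0<\epsilon<1$ there is a constant $C$ such that the following holds for all $2\le d<n$, all $f:\F_2^n\to\F_2$ and all $0<\alpha\le1/2$. With probability at least $1-\epsilon$ over a uniform $P\in RM(n,d+1)$,
$$
|B(f+P,\alpha)|\le C\,|RM(n,d)|\cdot2^{-(1-\epsilon)(1-h(\alpha))N}.
$$
In particular, as $n\to\infty$, uniformly in $f$ and $2\le d<n$, with probability $1-o(1)$ we have $\corr_d(f+P)\le(1+o(1))\sqrt{2R\ln2}$.
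\end{thm}

Both theorems are one-sided, and neither produces an explicit polynomial. The failure probability in Theorem~\ref{thm:main2} is also much larger than in Theorem~\ref{thm:bhl}. We do not prove that the constant $\sqrt{2\ln 2}$ is attained by random polynomials, but we expect that it is.

\begin{conj}
For fixed $d\ge2$ and uniform $P\in RM(n,d+1)$, $\E[\corr_d(P)]=(1+o(1))\sqrt{2R\ln2}$.
\end{conj}

\subsection{Techniques}

Let $g$ be the best approximation to $P$, and let $F=P+g$. The entropy of $F$ falls short of its maximum by at most $\dim RM(n,d)$. A union bound uses only this fact. We also use that the leading form of $F$ is {\em exactly} uniform, since $g$ cannot change it.

As in~\cite{KL}, the algebraic input is that a derivative lowers the degree. It implies that the restrictions of $F$ to two parallel hyperplanes have the same leading form, and this is the only constraint between them. The shared part is uniform, so none of the missing entropy is counted in both restrictions. The missing entropy therefore halves, on average, whenever a variable is fixed, and the leading form stays uniform. After $n$ steps, the average bit $F(x)$ misses at most $R$ bits of entropy. Tracking entropy through this recursion is familiar from work on the capacity of Reed-Muller codes~\cite{AY,ASSV}. There the conditioning comes from a noisy channel, whereas here the lower-order terms are chosen by an adversary.

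For Theorem~\ref{thm:main2} we apply the same recursion to a small power of the weight enumerator of a coset. It reduces the problem to moments of bounded order.

\subsection{Generalized Reed-Muller Codes}

Let $RM_q(n,d)$ be the code of polynomials of degree at most $d$ on $\F_q^n$. Let $h_q$ be the $q$-ary entropy function, $h_q(\rho)=\rho\log_q(q-1)+h(\rho)/\log_2q$.

\begin{thm}[Third main theorem - all finite fields]\label{thm:main3}
Let $q$ be a prime power, $n\ge1$, $d\ge0$ and $f:\F_q^n\to\F_q$. Let $R$ be the rate of $RM_q(n,d)$, and for a random polynomial $P$ put $\rho=\E_P[\dist(f+P,RM_q(n,d))]$.
\begin{enumerate}
\item If $P$ is uniform in $RM_q(n,d+1)$, then $1-h_q(\rho)\le q^{5\sqrt{nt}}R$, where $t=\min(q-2,d+1)$.
\item If $P$ is uniform in $RM_q(n,d+q-1)$, then $1-h_q(\rho)\le R$.
\end{enumerate}
\end{thm}

The analogue of correlation is the advantage $1-1/q-\rho$. In part 1, Pinsker's inequality bounds it by $(\frac12q^{5\sqrt{nt}}R\ln q)^{1/2}$. For fixed $q$ and $\gamma>0$, this is exponentially small in $n$ for all $d\le(1/2-\gamma)(q-1)n$. For $d=o(n)$ it is at most $q^{-n/2+o(n)}$, uniformly in $q$. When $d\ge1$ this exponent is optimal, again by Parseval's identity. For comparison, Deligne's theorem~\cite[Theorem 8.4]{Del} bounds the normalized character sums of a polynomial of degree $d+1$ by $d^nq^{-n/2}$, if its leading form is nonsingular and $d+1$ is prime to $q$. That bound is nontrivial only when $q>d^2$.

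Part 1 needs a further idea, because for $q>2$ the restrictions to $q$ parallel hyperplanes are linked by more than their leading form. We control the extra constraints with an entropy inequality derived from the finite field Kakeya theorem for subspaces~\cite{KLSS}.

\subsection{Organization}

Section~\ref{sec:dist} proves Theorem~\ref{thm:main1}, Section~\ref{sec:list} proves Theorem~\ref{thm:main2}, and Section~\ref{sec:GRM} proves Theorem~\ref{thm:main3}.

\section{Distance between consecutive Reed-Muller codes}\label{sec:dist}

We prove Theorem~\ref{thm:main1} in a stronger form, which allows any set of evaluation points and any family of approximating polynomials. For $A\subseteq\F_2^n$ write $\dist_A(f,g)=\P_{x\in A}[f(x)\ne g(x)]$.

\begin{thm}[Arbitrary points and approximators]\label{thm:general}
Let $n,d\ge0$, let $A\subseteq\F_2^n$ and $\mathcal G\subseteq RM(n,d)$ be nonempty, and let $f:\F_2^n\to\F_2$. For uniform $P\in RM(n,d+1)$, the number $\rho=\E_P[\dist_A(f+P,\mathcal G)]$ satisfies
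$$
1-h(\rho)\le\frac{\log_2|\mathcal G|}{|A|}.
$$
\end{thm}

Theorem~\ref{thm:main1} is the case $A=\F_2^n$, $\mathcal G=RM(n,d)$, together with Pinsker's inequality
\begin{equation}\label{eq:pinsker}
1-h(\rho)\ge\frac{(1-2\rho)^2}{2\ln2}.
\end{equation}
The case $d=1$ gives a statement about general linear codes.

\begin{cor}
Let $\mathcal C$ be a binary linear code of rate $R$ that contains the all-one word and has no two identical coordinates. Let $\mathcal C^2$ be the span of the coordinatewise products of two codewords. Then a uniform word of $\mathcal C^2$ has expected relative distance at least $h^{-1}(1-R)$ from $\mathcal C$.
\end{cor}

\begin{proof}
Take a generator matrix whose first row is the all-one word. The columns of the remaining $n$ rows are distinct and form a set $A\subseteq\F_2^n$. The codes $\mathcal C$ and $\mathcal C^2$ are the restrictions of $RM(n,1)$ and $RM(n,2)$ to $A$, and $R=(n+1)/|A|$.
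\end{proof}

Our main tool is the following quantity. We define it over any $\F_q$, with entropies taken to base $q$.

\begin{dfn}[Deficiency]
Let $X$ be a random element of a finite $\F_q$-vector space $V$, and let $W$ be any random variable with finite range. Put $\Def(X)=\dim V-H(X)$ and $\Def(X\mid W)=\dim V-H(X\mid W)$.
\end{dfn}

Deficiency is nonnegative, and $\Def(X)=0$ exactly when $X$ is uniform. The standard properties of entropy give:
\begin{itemize}
\item[(D1)] $\Def(X,Y\mid W)=\Def(X\mid W)+\Def(Y\mid X,W)$.
\item[(D2)] If $W'$ is a function of $W$, then $\Def(X\mid W')\le\Def(X\mid W)$.
\item[(D3)] $\sum_i\Def(X_i\mid W)\le\Def(X_1,\dots,X_m\mid W)$.
\item[(D4)] If $\pi$ is a surjective linear map, then $\Def(\pi X\mid W)\le\Def(X\mid W)$.
\end{itemize}

The {\em leading form} of $F\in RM(n,d+1)$ is the sum of its multilinear monomials of degree exactly $d+1$. It may be zero.

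\begin{lemma}[Main technical lemma]\label{lem:main}
Let $n,d\ge0$, and let $F$ be a random element of $RM(n,d+1)$ whose leading form is uniformly distributed. Then
$$
\sum_{x\in\F_2^n}\Def(F(x))\le\Def(F).
$$
\end{lemma}

For a random element of the whole space $\F_2^N$, this inequality is (D3). The lemma says that it remains true when $\Def(F)$ is measured inside the much smaller space $RM(n,d+1)$. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For each $P$ choose $g_P\in\mathcal G$ minimizing $\dist_A(f+P,g_P)$, and set $F=P+g_P$. The polynomials $F$ and $P$ have the same leading form, which is uniform. The pair $(F,g_P)$ determines $P$, so $H(F)\ge H(P)-\log_2|\mathcal G|$. That is, $\Def(F)\le\log_2|\mathcal G|$.

Put $\rho_x=\P_P[F(x)\ne f(x)]$. Then $\Def(F(x))=1-h(\rho_x)$, and $\rho$ is the average of $\rho_x$ over $A$. By concavity of $h$ and Lemma~\ref{lem:main},
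$$
|A|(1-h(\rho))\le\sum_{x\in A}\Def(F(x))\le\Def(F)\le\log_2|\mathcal G|.
$$
\end{proof}

\subsection{Proof of the main technical lemma: Lemma~\ref{lem:main}}

For a function $F$ and a vector $y$, let $F^y$ denote the function obtained by fixing the last variables of $F$ to $y$.

\begin{claim}\label{claim:split}
Let $n\ge1$. For $F\in RM(n,d+1)$, let $T$ be the sum of the monomials of degree $d+1$ in $F$ that do not contain $x_n$. Then $F^0=T+G_0$ and $F^1=T+G_1$ with $G_0,G_1\in RM(n-1,d)$. The map $F\mapsto(T,G_0,G_1)$ is a linear bijection onto the space of all triples consisting of a form of degree $d+1$ and two polynomials of degree at most $d$, in $n-1$ variables.
\end{claim}

\begin{proof}
The derivative $F^0+F^1$ has degree at most $d$, and $T$ is the leading form of $F^0$. This gives the first statement. The inverse map is $F=T+G_0+x_n(G_0+G_1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
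We use induction on $n$. For $n=0$ the two sides are equal. For $n\ge1$, take $T,G_0,G_1$ as in Claim~\ref{claim:split}. The coefficients of $T$ are among those of the leading form of $F$, so $\Def(T)=0$. By (D1) and (D3),
$$
\Def(F)=\Def(G_0,G_1\mid T)\ge\Def(G_0\mid T)+\Def(G_1\mid T)=\Def(F^0)+\Def(F^1).
$$
Both $F^0$ and $F^1$ have the uniform leading form $T$, so the induction hypothesis applies to each of them.
\end{proof}

\section{List size around a random polynomial}\label{sec:list}

In this section we prove Theorem~\ref{thm:main2}. The list is bounded through the weight enumerator of a coset.

\begin{dfn}[Coset enumerator]
Fix $d\ge0$ and $\beta\ge0$. For $f:\F_2^k\to\F_2$ let
$$
Z(f)=\E_{g\in RM(k,d)}\exp\Big(\beta\sum_{x\in\F_2^k}(-1)^{f(x)+g(x)}\Big).
$$
\end{dfn}

The value $Z(f)$ depends only on the coset $f+RM(k,d)$. Jensen's inequality gives $Z(f)\ge1$. If $k\le d$ then $RM(k,d)$ contains all functions, so $Z(f)=(\cosh\beta)^{2^k}$.

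Given $f:\F_2^n\to\F_2$ and a uniform $P\in RM(n,d+1)$, define for $0\le k\le n$
$$
Y_k=\sum_{y\in\F_2^{n-k}}\ln Z\big((f+P)^y\big).
$$
Thus $Y_n=\ln Z(f+P)$, and $Y_k=N\ln\cosh\beta$ for $k\le d$. The first lemma says that $Y_k$ is unlikely to grow much with $k$.

\begin{lemma}[Passing to larger subcubes]\label{lem:martingale}
For all $d\ge0$, $0\le k\le n$ and $0<\delta<1$,
$$
\P\big[Y_n>Y_k+2^{n-k}\ln(1/\delta)\big]\le\delta.
$$
Moreover, $\E[Y_n]\le N\ln\cosh\beta$.
\end{lemma}

The second lemma evaluates $Z$ on subcubes where $\beta^22^k$ is bounded.

\begin{lemma}[Bounded scale]\label{lem:small}
For all $s_0,\delta>0$ there is $k_0$ such that the following holds. Let $k\ge k_0$, $d\ge2$, $f:\F_2^k\to\F_2$ and $\beta^22^k\le s_0$. Then for uniform $P\in RM(k,d+1)$,
$$
\E_P\big|\ln Z(f+P)-\beta^22^k/2\big|\le\delta.
$$
\end{lemma}

We prove the theorem from these lemmas, and then prove the lemmas.

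\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Define $\beta$ by $\tanh\beta=1-2\alpha$, and let
$$
J=J(\beta)=\beta\tanh\beta-\ln\cosh\beta=(1-h(\alpha))\ln2.
$$
The function $J$ is increasing. We have $J\le\beta^2/2$ always, and $J\ge\beta^2/4$ for $\beta\le1$. Each $g\in B(f+P,\alpha)$ contributes at least $e^{\beta(1-2\alpha)N}/|RM(n,d)|$ to $Z(f+P)$. Hence
$$
|B(f+P,\alpha)|\le|RM(n,d)|\exp\big(Y_n-N\ln\cosh\beta-NJ\big).
$$
So the required bound holds, even with $C=1$, whenever
\begin{equation}\label{eq:goal}
Y_n\le N\ln\cosh\beta+\epsilon NJ.
\end{equation}

Let $s=(12/\epsilon)\ln(2/\epsilon)>1$. Take $k_0$ from Lemma~\ref{lem:small} with $s_0=2s$ and $\delta=\epsilon^2/24$, and put $\beta_0=\min(\sqrt\epsilon,2^{-k_0/2})$. All these depend only on $\epsilon$. The theorem is trivial if $C\ge e^{NJ}$. By taking $C$ large, we may therefore assume that $N\beta^2\ge s$ and that $n$ is large in terms of $\epsilon$.

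{\em Case 1: $\beta\le\beta_0$.} Let $k$ be the least integer with $\beta^22^k\ge s$. Then $k_0\le k\le n$, $\beta^22^k<2s$ and $2^{n-k}\le N\beta^2/s$. Each $P^y$ is uniform in $RM(k,d+1)$, so Lemma~\ref{lem:small} gives $\E|Y_k-N\beta^2/2|\le\delta N\beta^2$. By Markov's inequality and Lemma~\ref{lem:martingale}, each of the bounds
$$
Y_k\le\frac{N\beta^2}2+\frac{\epsilon N\beta^2}{12},\qquad\qquad Y_n\le Y_k+\frac{\epsilon N\beta^2}{12}
$$
fails with probability at most $\epsilon/2$. Also $\beta^2/2\le\ln\cosh\beta+\beta^4/12$ and $\beta^2\le\epsilon$. When both bounds hold we get $Y_n\le N\ln\cosh\beta+\epsilon N\beta^2/4$, which implies~\eqref{eq:goal}.

{\em Case 2: $\beta>\beta_0$ and $2^{-d}\ln(1/\epsilon)\le\epsilon J(\beta_0)$.} Lemma~\ref{lem:martingale} with $k=d$ gives~\eqref{eq:goal} with probability at least $1-\epsilon$.

{\em Case 3: $\beta>\beta_0$ and $2^{-d}\ln(1/\epsilon)>\epsilon J(\beta_0)$.} Now $d$ is bounded in terms of $\epsilon$. Apply Case 1 at the larger radius corresponding to $\beta_0$, which is allowed as $N\beta_0^2\ge s$ for large $n$. With probability at least $1-\epsilon$, the list at that radius has size at most $|RM(n,d)|e^{-(1-\epsilon)NJ(\beta_0)}$. This is less than $1$ for large $n$, so $B(f+P,\alpha)$ is empty.

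For the last statement of the theorem, fix $\epsilon<1/2$ and choose $\alpha$ with $1-2\alpha=\sqrt{(1+3\epsilon)2R\ln2}$. If the right side is at least $1$ there is nothing to prove. Otherwise~\eqref{eq:pinsker} shows that the bound on the list is at most $C2^{-(2\epsilon-3\epsilon^2)RN}$. Since $RN\ge n$, this is less than $1$ for large $n$.
\end{proof}

\subsection{Proof of the subcube lemma: Lemma~\ref{lem:martingale}}

\begin{proof}
Let $T_j$ be the sum of the monomials of degree $d+1$ in $P$ that involve only $x_1,\dots,x_j$. It is the leading form of $P^y$ for every $y\in\F_2^{n-j}$. So $T_j$ determines $Y_0,\dots,Y_j$.

Fix $j<n$ and $y\in\F_2^{n-j-1}$, and let $g$ be uniform in $RM(j+1,d)$ and independent of $P$. The polynomial $P^y+g$ is uniform in $RM(j+1,d+1)$. By Claim~\ref{claim:split}, conditioned on $T_j$, its restrictions to $x_{j+1}=0$ and $x_{j+1}=1$ are independent and uniform in $T_j+RM(j,d)$. Therefore
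$$
\E\big[Z((f+P)^y)\mid T_j\big]=Z\big((f+P)^{(0,y)}\big)\,Z\big((f+P)^{(1,y)}\big).
$$
Let $p=2^{k-n}$ and $k\le j<n$. There are $2^{n-j-1}\le1/p$ choices of $y$, so H\"older's inequality gives
$$
\E\big[e^{pY_{j+1}}\mid T_j\big]\le\prod_y\E\big[Z((f+P)^y)\mid T_j\big]^p=e^{pY_j}.
$$
Iterating, $\E[e^{p(Y_n-Y_k)}]\le1$. Markov's inequality gives the first statement. Jensen's inequality with $k=0$ gives the second.
\end{proof}

\subsection{Proof of the bounded scale lemma: Lemma~\ref{lem:small}}

Write $K=2^k$. Call a tuple $(z_1,\dots,z_m)$ of points of $\F_2^k$ an {\em $e$-relation} if $\sum_ig(z_i)=0$ for all $g\in RM(k,e)$. Call it {\em paired} if it consists of $m/2$ distinct points, each occurring twice. The next claim expresses the known fact that the bias of a random cubic has Gaussian moments of every fixed order~\cite{DHKL}. We include a proof.

\begin{claim}\label{claim:paired}
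For even $m\ge2$, the number of $3$-relations of length $m$ that are not paired is $O_m(K^{m/2-1})$.
\end{claim}

\begin{proof}
View the tuple as a $k\times m$ matrix, and let $U\subseteq\F_2^m$ be spanned by its rows and the all-one vector. For a $3$-relation, $\sum_ia_ib_ic_i=0$ for all $a,b,c\in U$. In particular $U\subseteq U^\perp$, so $\dim U\le m/2$. There are $O_m(1)$ subspaces $U$, and each arises from at most $K^{\dim U}$ tuples. So it suffices to show that the tuple is paired when $\dim U=m/2$.

In that case $U=U^\perp$, so $U$ is closed under coordinatewise products. Hence $U$ is spanned by the indicators of the blocks of a partition of $[m]$ into $m/2$ blocks. Each block has even size since $U\subseteq U^\perp$, so each has size two. Two columns are equal exactly when they lie in the same block.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
For even $m$ define the random variable
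$$
M_m=\E_{g\in RM(k,d)}\Big(K^{-1/2}\sum_x(-1)^{f(x)+P(x)+g(x)}\Big)^m.
$$
Then $K^{m/2}\E_P[M_m]$ is the sum of $(-1)^{\sum_if(z_i)}$ over all $(d+1)$-relations of length $m$. Every paired tuple is such a relation and contributes $+1$. Since $d+1\ge3$, Claim~\ref{claim:paired} gives $\E[M_m]=(m-1)!!+O_m(1/K)$.

Similarly, $K^m\E[M_m^2]$ is the same signed sum over the $(d+1)$-relations of length $2m$ whose two halves are $d$-relations. Those that are not paired contribute $O_m(K^{m-1})$. If a tuple is paired and some pair meets both halves, then $z_1+\dots+z_m=0$ is a nontrivial linear condition on its $m$ distinct points. Such tuples also contribute $O_m(K^{m-1})$. The remaining tuples are paired within each half, so $\E[M_m^2]=((m-1)!!)^2+O_m(1/K)$.

Thus $M_m\to(m-1)!!$ in probability as $k\to\infty$, uniformly in $f$ and $d\ge2$. Put $\sigma=\beta^2K\le s_0$. The odd moments vanish by the symmetry $g\mapsto g+1$, so
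$$
Z(f+P)=\sum_{m\text{ even}}\frac{\sigma^{m/2}M_m}{m!},\qquad\text{while}\qquad e^{\sigma/2}=\sum_{m\text{ even}}\frac{\sigma^{m/2}(m-1)!!}{m!}.
$$
All terms are nonnegative, and the second series converges uniformly for $\sigma\le s_0$. Let $\Delta=\sigma/2-\ln Z(f+P)$ and $\Delta_+=\max(\Delta,0)$. Truncating both series shows that $\Delta_+\to0$ in probability, uniformly in $f$, $d$ and $\sigma$. Since $Z\ge1$ we have $\Delta_+\le s_0/2$, so $\E[\Delta_+]\to0$.

Finally, Lemma~\ref{lem:martingale} in $k$ variables gives $\E[\ln Z(f+P)]\le K\ln\cosh\beta\le\sigma/2$. So $\E[\Delta]\ge0$, and $\E|\Delta|\le2\E[\Delta_+]\to0$.
\end{proof}

\section{Generalized Reed-Muller codes}\label{sec:GRM}

In this section we prove Theorem~\ref{thm:main3}. Polynomials are written with degree at most $q-1$ in each variable, and entropies are taken to base $q$.

\begin{dfn}[Layers]
Fix $e\ge1$ and let $F$ be a random element of $RM_q(n,e)$. {\em Layer $j$} of $F$ is the vector of coefficients of the monomials of degree $e-j$. Write $F=F_{\rm top}+F_{\rm low}$, where $F_{\rm low}$ consists of the monomials of degree at most $e-q+1$. Thus $F_{\rm top}$ consists of layers $0,\dots,t$, where $t=\min(q-2,e)$. Put
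$$
\theta(F)=\Def(F_{\rm top}),\qquad\Lambda(F)=\Def(F_{\rm low}\mid F_{\rm top}),
$$
so that $\Def(F)=\theta(F)+\Lambda(F)$. Restrictions of $F$ are treated in the same way, with the same $e$. For $0\le k\le n$, let $\theta_k$ and $\Lambda_k$ be the averages of $\theta(F^y)$ and $\Lambda(F^y)$ over $y\in\F_q^k$.
\end{dfn}

The part $(F^y)_{\rm top}$ is a surjective linear function of $F_{\rm top}$. By (D4), $\theta_k$ is nonincreasing in $k$. The low part behaves as in the binary case.

\begin{lemma}[Low layers]\label{lem:low}
For $0\le k<n$ we have $\Lambda_{k+1}\le(\theta_k+\Lambda_k)/q$.
\end{lemma}

The main work is to show that the deficiency of the top part decays at almost the same rate.

\begin{lemma}[Top layers]\label{lem:top}
If layer $0$ of $F$ is uniform and $1\le t<n$, then $\theta_k\le q^{-k+2\sqrt{3nt}}\,\theta_0$ for all $0\le k\le n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main3}]
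Let $e=d+1$ in part 1 and $e=d+q-1$ in part 2. Choose $g_P\in RM_q(n,d)$ nearest to $f+P$, and put $F=P-g_P$. As in Section~\ref{sec:dist}, $\theta_0+\Lambda_0=\Def(F)\le Rq^n$. The coefficients of $F$ of degree greater than $d$ are jointly uniform.

Let $\rho_x=\P[F(x)\ne-f(x)]$. Then $H(F(x))\le h_q(\rho_x)$, and $\rho$ is the average of the $\rho_x$. Concavity of $h_q$ and repeated use of Lemma~\ref{lem:low} give
\begin{equation}\label{eq:qary}
1-h_q(\rho)\le\E_x\Def(F(x))=\theta_n+\Lambda_n\le q^{-n}\Big(\Lambda_0+\sum_{k=0}^nq^k\theta_k\Big).
\end{equation}
In part 2, and in part 1 when $t=0$, the part $F_{\rm top}$ is uniform. Then every $\theta_k$ is zero, and the right side of~\eqref{eq:qary} is at most $R$.

Part 1 is trivial when $t\ge n$, since $R\ge q^{-n}$. For $1\le t<n$, Lemma~\ref{lem:top} bounds the right side of~\eqref{eq:qary} by $(n+1)q^{2\sqrt{3nt}}R$. This is at most $q^{5\sqrt{nt}}R$, because $\ln(n+1)\le\sqrt n$ and $2\sqrt3+1/\ln2<5$.
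\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
It suffices to show $\sum_{a\in\F_q}\Lambda(F^a)\le\Def(F)$, and then apply this to every restriction of $F$. Let $U=((F^a)_{\rm top})_{a\in\F_q}$, viewed as an element of the image of this linear map.

If $G(x_1,\dots,x_{n-1})$ has degree at most $e-q+1$, then $(1-(x_n-a)^{q-1})G$ lies in $RM_q(n,e)$. Adding it to $F$ changes $(F^a)_{\rm low}$ by $G$, and changes neither $U$ nor the other restrictions. So the linear map $F\mapsto(U,((F^a)_{\rm low})_a)$ is onto the product of the spaces of its $q+1$ components. By (D4), (D1), (D3) and (D2), in that order,
$$
\Def(F)\ge\Def\big(((F^a)_{\rm low})_a\mid U\big)\ge\sum_a\Def\big((F^a)_{\rm low}\mid U\big)\ge\sum_a\Lambda(F^a).
$$
\end{proof}

\subsection{Proof of the top layers lemma: Lemma~\ref{lem:top}}

We use the following inequality, which is proved in Subsection~\ref{sec:kakeya}. For $Q=(Q_1,\dots,Q_u)\in V^u$ and $y\in\F_q^u$, write $Q\cdot y=\sum_iy_iQ_i$.

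\begin{lemma}[Kakeya inequality for deficiency]\label{lem:kakeya}
Let $V$ be a finite $\F_q$-vector space and $u\ge1$. For any jointly distributed $X\in V$, $Q\in V^u$ and $W$,
$$
\E_{y\in\F_q^u}\Def(X+Q\cdot y\mid W)\le\Def(Q\mid W)+q^{1-u}\Def(X\mid Q,W).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Let $u=\lceil\sqrt{3n/t}\,\rceil\ge2$ and $z=q^{1-u}\le1/2$. Let $\lambda_j(F)$ be the deficiency of layer $j$ given layers $0,\dots,j-1$. Layer $0$ is uniform for $F$ and for all its restrictions. So $\lambda_0=0$ and $\theta=\lambda_1+\dots+\lambda_t$ for each of them.

Consider fixing a block of $u$ variables $w_1,\dots,w_u$ to $y$, and call the remaining variables $x$. Let $1\le j\le t$, and let $x^I$ range over the monomials of degree $e-j$ in $x$. Define:
\begin{itemize}
\item $X$, the vector of coefficients of the monomials $x^I$ in $F$. It is part of layer $j$.
\item $Q_i$, the vector of coefficients of the monomials $x^Iw_i$ in $F$. It is part of layer $j-1$.
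\item $W$, all coefficients in layers $0,\dots,j-1$ of $F$ other than those in $Q=(Q_1,\dots,Q_u)$.
\end{itemize}
Layer $j$ of $F^y$ equals $X+Q\cdot y$ plus a function of $W$ and $y$. Layers $0,\dots,j-1$ of $F^y$ come from monomials of degree greater than $e-j$ in $x$, so they are functions of $W$ and $y$. By (D2), $\lambda_j(F^y)\le\Def(X+Q\cdot y\mid W)$.

The pair $(Q,W)$ is exactly layers $0,\dots,j-1$ of $F$. Hence $\Def(Q\mid W)\le\sum_{i<j}\lambda_i(F)$ by (D1), and $\Def(X\mid Q,W)\le\lambda_j(F)$ by (D4). Lemma~\ref{lem:kakeya} now gives
$$
\E_y[\lambda_j(F^y)]\le z\lambda_j(F)+\sum_{1\le i<j}\lambda_i(F).
$$
Define $\Phi(F)=\sum_{j=1}^tz^{j-1}\lambda_j(F)$, so that $z^{t-1}\theta(F)\le\Phi(F)\le\theta(F)$. Summing over $j$,
$$
\E_y[\Phi(F^y)]\le\Big(z+\frac z{1-z}\Big)\Phi(F)\le3z\,\Phi(F).
$$
Apply this to $m=\lfloor k/u\rfloor$ successive blocks. We get $\theta_k\le\theta_{mu}\le z^{1-t}(3z)^m\theta_0$. Since $mu\ge k-(u-1)$ and $\log_q3<2$,
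$$
\log_q\big(z^{1-t}(3z)^m\big)\le(u-1)(t-1)-mu+3m\le-k+(u-1)t+\frac{3n}u\le-k+2\sqrt{3nt}.
$$
\end{proof}

\subsection{Proof of the Kakeya inequality: Lemma~\ref{lem:kakeya}}\label{sec:kakeya}

We rely on one published result.

\begin{thm}[Kopparty, Lev, Saraf and Sudan~\cite{KLSS}]\label{thm:klss}
Let $1\le u\le k$. A subset of $\F_q^k$ that contains a translate of every $u$-dimensional subspace has density at least $(1+(q-1)q^{-u})^{-k}$.
\end{thm}

Write $z=q^{1-u}$. Since $1-1/q\le\ln q$, this density is at least $q^{-zk}$. We first extend the theorem to sets that contain many translates of some of the subspaces, with a bound that does not depend on the ambient dimension. Covering all directions by random copies of a set is a standard device (see~\cite{EOT}), as is the passage between set and entropy forms of Kakeya statements (see~\cite{GR}).

\begin{claim}\label{claim:set}
Let $S\subseteq V$ have density $\kappa$, and let $0<\sigma,\tau\le1$. Call $Q\in V^u$ good if at least a $\tau$ fraction of the points $x\in V$ satisfy $x+Q\cdot y\in S$ for all $y\in\F_q^u$. Suppose that at least a $\sigma$ fraction of all $Q$ are good. Then, with $k=u+\lceil\log_q(1/\tau)\rceil$,
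$$
\log_q(1/\kappa)\le\log_q(1/\sigma)+zk+\log_qk+O_{q,u}(1).
$$
\end{claim}

\begin{proof}
Let $\phi(v)=b+Lv$ be a uniformly random affine map from $\F_q^k$ to $V$. The expected density of $\phi^{-1}(S)$ is $\kappa$. Fix a $u$-dimensional subspace $E\subseteq\F_q^k$, a basis $v_1,\dots,v_u$ of $E$, and a complement $E'$. The tuple $Q=(Lv_1,\dots,Lv_u)$ is uniform, so it is good with probability at least $\sigma$.

Conditioned on $Q$, the points $\phi(v)$ for $v\in E'$ are uniform and pairwise independent. If $Q$ is good, the number of $v\in E'$ with $v+E\subseteq\phi^{-1}(S)$ has mean $\mu\ge q^{k-u}\tau\ge1$ and variance at most $\mu$. It is therefore positive with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. So $\phi^{-1}(S)$ contains a translate of $E$ with probability at least $\sigma/2$.

Take the union of the sets $\phi^{-1}(S)$ for $M=\lceil(2/\sigma)\ln(4q^{ku})\rceil$ independent maps $\phi$. There are at most $q^{ku}$ subspaces $E$, so with probability at least $3/4$ the union contains a translate of each. With probability at least $1/2$ its density is at most $2M\kappa$. Some choice has both properties, and Theorem~\ref{thm:klss} gives $2M\kappa\ge q^{-zk}$. The claim follows since $M=O_{q,u}(k/\sigma)$.
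\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kakeya}]
By conditioning on each value of $W$ and averaging, we may omit $W$. By continuity, we may assume that the law of $(X,Q)$ has rational probabilities. We first prove
\begin{equation}\label{eq:min}
\min_y\Def(X+Q\cdot y)\le\Def(Q)+z\Def(X\mid Q).
\end{equation}
Let $\ell$ be a large common multiple of the denominators. Let $S\subseteq V^\ell$ consist of the sequences whose empirical distribution equals the law of $X+Q\cdot y$ for some $y$. Its density $\kappa$ satisfies
$$
\log_q(1/\kappa)\ge\ell\min_y\Def(X+Q\cdot y)-u.
$$
Consider a sequence $\bar Q\in(V^u)^\ell=(V^\ell)^u$ whose empirical distribution is the law of $Q$. If $\bar x\in V^\ell$ is such that the empirical distribution of $(\bar x,\bar Q)$ is the law of $(X,Q)$, then $\bar x+\bar Q\cdot y\in S$ for every $y$. We count these $\bar Q$ and $\bar x$ by Stirling's formula. It follows that Claim~\ref{claim:set} applies in $V^\ell$ with
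$$
\log_q(1/\sigma)=\ell\Def(Q)+O(\log\ell),\qquad\log_q(1/\tau)=\ell\Def(X\mid Q)+O(\log\ell).
$$
Dividing its conclusion by $\ell$ and letting $\ell\to\infty$ gives~\eqref{eq:min}.

To replace the minimum by the average, take independent copies $(X^{(w)},Q^{(w)})$ of $(X,Q)$, indexed by $w\in\F_q^u$. In the space $V^{q^u}$ put
$$
X^*=(X^{(w)}+Q^{(w)}\cdot w)_w,\qquad Q_i^*=(Q_i^{(w)})_w.
$$
Then $\Def(Q^*)=q^u\Def(Q)$ and $\Def(X^*\mid Q^*)=q^u\Def(X\mid Q)$. For every $y$,
$$
\Def(X^*+Q^*\cdot y)=\sum_w\Def\big(X+Q\cdot(w+y)\big)=q^u\,\E_w\Def(X+Q\cdot w).
$$
The lemma is~\eqref{eq:min} for $(X^*,Q^*)$, divided by $q^u$.
\end{proof}

\end{document}
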